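# Hit-and-Run Annealing with Unbounded Noise Variance: Exact Sample Size Thresholds on Cubes and Smooth Convex Bodies

Claude

*Autonomous unpublished manuscript*

We determine how large a state-dependent noise variance Simulated Annealing with Hit-and-Run candidates can tolerate. The dimension is $d\ge2$, the objective is continuous with interior minimizers, and cooling is at least polynomially fast. The sample sizes $N_k$ and variance levels $V_k$ are nondecreasing and regularly varying, the former with positive index. Suppose the variance exceeds a multiple of $V_k$ only on a set of volume $O(2^{-k})$ in a cube, or $O(k^{-d-1})$ in a smooth convex body. Then convergence in probability to the optimal value is guaranteed if and only if $\sum_k N_k/V_k=\infty$. On a cube, no polynomial sample size is enough for all unbiased noise with polylogarithmic variance: such noise can lead the algorithm to the maximum of a convex objective.

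Keywords: Global Optimization, Simulated Annealing, Hit-and-Run, Simulation-Optimization, Lower Bounds

## 1. Introduction

Consider the problem

$$\min f(x)\ \text{ s.t. } x\in S\subset R^d,$$

where the continuous function $f$ is observed only through a stochastic black box. On input $x$, the box returns a fresh independent output from a distribution $\Theta(x)$, measurable in $x$, with mean $f(x)$ and finite variance $\sigma^2(x)$. We study the following version of Simulated Annealing (SA), with the Hit-and-Run generator of Smith [13].

**Algorithm 1.1. Noisy Hit-and-Run Annealing**

1. Fix an interior point $X_1$ of $S$ and set $k=1$.
2. Draw a uniform direction. Draw $Y_{k+1}$ uniformly from the chord of $S$ through $X_k$ in that direction.
3. Average $N_k$ new outputs at each of the two points to obtain $\tilde f_k(X_k)$ and $\tilde f_k(Y_{k+1})$.
4. With probability $\exp\{-[\tilde f_k(Y_{k+1})-\tilde f_k(X_k)]^+/T_k\}$ set $X_{k+1}=Y_{k+1}$. Otherwise set $X_{k+1}=X_k$.
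5. Increase $k$ by one and return to step 2.

The second section states an exact condition for $f(X_k)$ to be guaranteed to converge in probability to the minimum $f_*$ (value convergence). We prove sufficiency in the third section and construct matching counterexamples in the fourth. The fifth treats polynomial sample sizes.

Bélisle [2] proved value convergence of noise-free SA with globally reaching generators. Ghate and Smith [8] extended this to noisy problems, assuming that the estimation errors at $X_k$ and $Y_{k+1}$ are $o(T_k)$ in probability. They ran Algorithm 1.1 on a cube with $T_k=k^{-\alpha}$, $N_k=k^\beta$ and $\beta>2\alpha$. This secures their assumption when $\sigma^2$ is bounded. For unbounded $\sigma^2$, the assumption depends on where the algorithm goes, and the noise influences where it goes.

Analyses of noisy SA on finite sets [4,7,9] do not face this difficulty. Continuous search with fresh samples at both points goes back at least to Devroye [6]. More recent guarantees for related algorithms assume uniformly bounded errors [11], or identically distributed sub-Gaussian errors and candidates independent of the current iterate [15].

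The closest negative result we know is due to Medina-Aguayo, Lee and Roberts [12, Proposition 2.3]. They make a noisy Metropolis chain on the integers transient, at a fixed temperature and sample size, by a noise pattern of period three. Our cube example also has period three, and both resemble the transport by state-dependent noise described in [5]. Our example must in addition survive growing samples, vanishing temperatures and globally reaching candidates. Hiding part of a mean in a rare large output is a classical device [1].

We know of no earlier necessary and sufficient condition relating an unbounded variance function to the sample sizes of continuous SA. The positive half of our result also dispenses with the relation between errors and temperatures required in [8].

## 2. Necessary and Sufficient Conditions for Convergence

Let $\phi$ denote Lebesgue measure. We call a convex body *smooth* if it is a union of closed balls of a common radius $\rho_0>0$. Balls and ellipsoids are examples. We use four conditions.

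**Condition 2.1.** *We have $d\ge2$, and $S$ is a cube or a smooth convex body. The function $f$ is continuous, and its global minimizers lie in the interior of $S$.*

A positive sequence $a_k$ is *regularly varying* with index $\beta$ if $a_{\lfloor\lambda k\rfloor}/a_k\to\lambda^\beta$ for every $\lambda>0$.

**Condition 2.2.** *The deterministic sequences $N_k$ and $V_k$ are positive, nondecreasing and regularly varying. The $N_k$ are integers, with index $\beta>0$.*

Let $\mathcal F_k$ be the history before $Y_{k+1}$ is drawn. The temperatures may be adaptive.

**Condition 2.3.** *$T_k$ is $\mathcal F_k$-measurable, and $0<T_k\le Ck^{-\alpha}$ for some constants $C,\alpha>0$.*

The last condition limits the volume on which the variance is large.

**Condition 2.4.** *For some constant $C$ and all $k\ge1$,*

$$\phi\{x:\sigma^2(x)>CV_k\}\le\begin{cases}C2^{-k}&\text{if $S$ is a cube},\\ Ck^{-(d+1)}&\text{if $S$ is smooth}.\end{cases}$$

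Intuitively, the right side is the volume of the smallest sets into which misleading estimates can steer Hit-and-Run in order $k$ iterations. On such a set, a black box can usually report a value below $f_*$ and restore its mean by a large output of probability about $1/V_k$. Iteration $k$ sees such an output with probability about $N_k/V_k$. The deception can last forever when these probabilities are summable.

Call $x^\circ\in S$ a *farthest point* if it lies on the boundary of a ball containing $S$. Such points always exist, and they are not minimizers under Condition 2.1. For a cube they are the vertices, and for a ball they are all the boundary points.

**Theorem 2.5.** *Suppose Conditions 2.1–2.3 hold.*

*(a) If $\sum_kN_k/V_k=\infty$, then $f(X_k)\to f_*$ in probability for every black box with mean $f$ that satisfies Condition 2.4. Here the upper bound in Condition 2.3 may be replaced by $T_k\to0$ in probability.*

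*(b) If $\sum_kN_k/V_k<\infty$, then for every farthest point $x^\circ$ and every $\delta>0$ there is a black box with mean $f$ that satisfies Condition 2.4 and for which*

$$P[X_k\to x^\circ]\ge1-\delta.$$

*It has at most three possible outputs at each point.*

## 3. Proof of Convergence

From now on $f_*=0$ and $S_\epsilon=\{x\in S:f(x)\le\epsilon\}$. The letters $c,C$ denote positive constants that may change between occurrences. All iterates are almost surely interior points, and we consider only such points.

We use two standard facts. First, for a nondecreasing regularly varying sequence $a_k$ of index $\beta$, we have $a_k=k^{\beta+o(1)}$ and $a_m\le Ca_k(1+m/k)^{\beta+1}$ for all $m,k$ [3, Theorem 1.5.6]. Second, events $E_{k+1}\in\mathcal F_{k+1}$ almost surely occur infinitely often on the event $\sum_kP[E_{k+1}\mid\mathcal F_k]=\infty$. This is Lévy's extension of the Borel–Cantelli lemma [14, Section 12.15].

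By polar coordinates, the Hit-and-Run kernel $R$ has density

$$r(x,y)=\frac{2}{\omega_d\,|x-y|^{d-1}\,\ell(x,y)},\tag{1}$$

where $\omega_d$ is the area of the unit sphere and $\ell(x,y)$ is the length of the chord through $x$ and $y$. Thus $r$ is symmetric and $c\le r(x,y)\le C|x-y|^{-d}$. Write $Rh(x)=\int r(x,y)h(y)\,dy$.

**Lemma 3.1.** *Let $K$ be a compact subset of the interior of $S$, and let $A\subset S$ be measurable. The following hold with $C$ depending only on $S$ and $K$.*

*(a) If $x\in K$ and $0\le h\le1$, then $Rh(x)\le C(\int h)^{1/d}$.*

*(b) On $\{X_n\in K\}$, we have $P[Y_{n+i}\in A\mid\mathcal F_n]\le C2^i\phi(A)^{1/d}$ for all $i\ge1$.*

*(c) If $S$ is smooth, then $R(x,A)\le C\phi(A)^{1/(d+1)}$ for all $x$.*

*Proof.* Chords through $K$ have length bounded below. Splitting the integral at distance $\rho$ from $x$ gives $Rh(x)\le C\rho+C\rho^{1-d}\int h$. Taking $\rho^d=\int h$ proves (a).

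For $v\ge0$ we have $E[v(X_{k+1})\mid\mathcal F_k]\le(I+R)v(X_k)$. The probability in (b) is therefore at most

$$(I+R)^{i-1}R1_A(X_n)=2^{i-1}Rh(X_n),\qquad h=\left(\tfrac{I+R}{2}\right)^{i-1}1_A.$$

Here $0\le h\le1$, and $\int h=\phi(A)$ by symmetry of $r$. Now apply (a).

For (c), place $x$ in a ball of radius $\rho_0$ contained in $S$. Let $\nu$ be a unit vector along a radius through $x$. The chord through $x$ in direction $u$ has length $\ell\ge2\rho_0|\langle u,\nu\rangle|$, so $P[\ell\le t]\le Ct$ for a uniform direction. Put

$$H=\{y:|x-y|^{d-1}\ell(x,y)<\rho^d\}.$$

Given the direction, the candidate falls in $H$ with probability at most $2\min\{1,(\rho/\ell)^{d/(d-1)}\}$. Hence

$$R(x,H)\le2\int_0^1P[\ell\le\rho w^{-(d-1)/d}]\,dw\le C\rho.$$

Outside $H$ the density is at most $C\rho^{-d}$, so $R(x,A)\le C\rho+C\rho^{-d}\phi(A)$. Take $\rho^{d+1}=\phi(A)$. $\square$

Define

$$L_k(x)=1+\sigma^2(x)/N_k,\qquad g_k(x)=E\big[\tilde f_k(x)^+\big].$$

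The mean of a sample is the average of the means of its subsamples of any given size. Jensen's inequality thus gives $f\le g_{k+1}\le g_k$. In particular, $g_k>\epsilon$ outside $S_\epsilon$. The next two lemmas use no property of $r$ except its positive lower bound.

**Lemma 3.2.** *For each $\epsilon>0$ there is $c_\epsilon\in(0,1)$ such that, for all $k$, on $\{g_k(X_k)>\epsilon\}$,*

$$P[X_{k+1}=Y_{k+1}\in S_\epsilon\mid\mathcal F_k]\ge c_\epsilon/L_k(X_k).$$

*Proof.* If $g_k(x)>\epsilon$, the Cauchy–Schwarz inequality gives

$$(\epsilon/2)^2\le E[\tilde f_k(x)^2]\,P[\tilde f_k(x)>\epsilon/2]\le CL_k(x)\,P[\tilde f_k(x)>\epsilon/2].$$

Choose $G\subset S_{\epsilon/4}$ of positive measure on which $\sigma^2$ is bounded. The candidate falls in $G$ with probability at least $c$. By the one-sided Chebyshev inequality, its estimate is then at most $\epsilon/2$ with probability at least $c$. The two samples are conditionally independent, and a candidate with the smaller estimate is accepted. $\square$

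The following lemma adapts the finite-window argument of [2,8].

**Lemma 3.3.** *Suppose $T_k\to0$ in probability and, for all $\epsilon,\delta>0$,*

$$P[\sigma^2(Y_{k+1})>\delta N_k]\to0,\qquad P[g_k(X_k)>\epsilon,\ \sigma^2(X_k)>\delta N_k]\to0.\tag{2}$$

*Then $f(X_k)\to0$ in probability.*

*Proof.* By Chebyshev's inequality, the error at $Y_{k+1}$ tends to zero in probability. At $X_k$, use Markov's inequality where $g_k\le\epsilon$ and Chebyshev's where $\sigma^2\le\delta N_k$. For $\eta>0$ this gives

$$P[\tilde f_k(X_k)>f(X_k)+\eta]\le\epsilon/\eta+\delta/\eta^2+o(1).$$

As $\epsilon$ and $\delta$ are arbitrary, the left side tends to zero. Consequently

$$P[f(X_{k+1})>f(X_k)+3\eta]\le E[e^{-\eta/T_k}]+o(1)\to0.$$

Fix $m$. By Lemma 3.2 and (2) with $\delta=1$, the probability that $X_{k-m},\dots,X_k$ all lie outside $S_\epsilon$ is at most $(1-c_\epsilon/2)^m+o(1)$. If one of them lies in $S_\epsilon$ and $f(X_k)>2\epsilon$, then one of the last $m$ moves increased $f$ by more than $\epsilon/m$. Therefore $\limsup_kP[f(X_k)>2\epsilon]\le(1-c_\epsilon/2)^m$. Let $m\to\infty$. $\square$

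For the rest of this section, assume the hypotheses of Theorem 2.5(a). Divergence of the series forces the index of $V_k$ to be at most $\beta+1$.

**Lemma 3.4.** *For every $\epsilon>0$, the set $S_\epsilon$ is almost surely visited infinitely often.*

*Proof.* The point $X_k$ is one of $X_1,Y_2,\dots,Y_k$. By Condition 2.4 and Lemma 3.1, for integers $m\ge d$,

$$P\big[\sigma^2(X_k)>\max\{\sigma^2(X_1),CV_{mk}\}\big]\le\begin{cases}C2^{k(1-m/d)}&\text{for a cube},\\ C/m&\text{for smooth }S.\end{cases}$$

For fixed $m$, the ratio $V_{mk}/V_k$ is bounded. So for every $\delta>0$ there is $\lambda$ with $P[\sigma^2(X_k)>\lambda V_k]\le\delta$ for all $k$.

The numbers $w_k=(1+\lambda V_k/N_k)^{-1}$ have infinite sum. For $t<\infty$, the event $F=\{\sum_k1/L_k(X_k)\le t\}$ satisfies

$$t\ge\sum_kE[1_F/L_k(X_k)]\ge\sum_kw_k(P[F]-\delta)^+.$$

Hence $P[F]\le\delta$. Since $t$ and $\delta$ are arbitrary, $\sum_k1/L_k(X_k)=\infty$ almost surely. By Lemma 3.2 and Lévy's lemma, the event of only finitely many visits has probability zero. $\square$

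Fix $\epsilon_0>0$ so small that $K=S_{\epsilon_0}$ lies in the interior of $S$. We verify (2) by studying excursions from $K$.

**Lemma 3.5.** *If $S$ is a cube, then (2) holds.*

*Proof.* Let $D_n=\{\sigma^2>n^{\beta/2}\}$. Since $V_k$ grows at most polynomially, $\phi(D_n)\le C2^{-n^\theta}$ for some $\theta>0$. Put $t_n=\lceil(\log n)^2\rceil$. Let $E_n$ be the event that $X_n\in K$ and that either one of $Y_{n+1},\dots,Y_{n+t_n}$ lies in $D_n$, or none of $X_{n+1},\dots,X_{n+t_n}$ lies in $K$.

For large $n$ and $k\ge n$, we have $L_k\le2$ outside $D_n$. Lemmas 3.1(b) and 3.2 give

$$P[E_n]\le C2^{t_n}\phi(D_n)^{1/d}+(1-c_{\epsilon_0}/2)^{t_n-1},$$

which is summable. By Lemma 3.4, there is almost surely a time $n_0$ with $X_{n_0}\in K$ such that no $E_n$ with $n\ge n_0$ occurs.

For $k\ge n_0$, let $n\le k$ be the time of the latest visit to $K$. Then $k+1\le n+t_n$, so $\sigma^2(Y_{k+1})\le n^{\beta/2}\le k^{\beta/2}$. The point $X_k$ is $X_{n_0}$ or a subsequent candidate, so $\sigma^2(X_k)\le k^{\beta/2}$ eventually as well. This implies (2). $\square$

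Now let $S$ be smooth. Choose $a$ with

$$\max\Big\{\beta,\ \frac{d(\beta+1)}{d+1}\Big\}<a<\beta+1.$$

Then choose $b>\beta+1$ so close to $\beta+1$ that

$$a(1-1/b)<\beta,\qquad\theta:=a(d+1)/b>d.\tag{3}$$

Since $V_k\le Ck^b$, Condition 2.4 and Lemma 3.1(c) give, for all $x$ and $t>0$,

$$\phi\{\sigma^2>t\}\le Ct^{-(d+1)/b},\qquad R(x,\{\sigma^2>t\})\le Ct^{-1/b}.\tag{4}$$

The geometric series in the next proof is in the spirit of Khas'minskii's lemma [10].

**Lemma 3.6.** *If $S$ is smooth, then almost surely $\sigma^2(X_k)\le k^a$ for all large $k$.*

*Proof.* Fix a large $n$ and let $D=\{\sigma^2>n^a\}$, so that $\phi(D)\le Cn^{-\theta}$. Set $W=L_n/c_{\epsilon_0}$ outside $D$ and $W=0$ on $D$. Then $W\le Cn$, because $a<\beta+1$.

Let $Q$ be the kernel with density $r(x,y)1\{|x-y|\le\rho\}$. Lemma 3.1(c) and integration of (4) give

$$QW(x)\le C\rho^{d/(d+1)}+Cn^{a(1-1/b)}/N_n.$$

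By (3), we can fix $\rho>0$ such that $QW\le1/2$ for all large $n$. By symmetry, $\int W\,Qv=\int v\,QW\le\frac12\int v$ for $v\ge0$. The function

$$h=\min\Big\{1,\ \sum_{m\ge0}(WQ)^m1_D\Big\}$$

therefore satisfies $\int h\le2\phi(D)$. It equals one on $D$, and $h\ge W\,Qh$ wherever $h<1$.

Suppose $k\ge n$, $X_k=x\notin K\cup D$ and $h(x)<1$. By Lemma 3.2, the probability of staying at $x$ is at most $1-1/W(x)$. Thus

$$E[h(X_{k+1})\mid\mathcal F_k]\le\Big(1-\frac1{W(x)}\Big)h(x)+Qh(x)+C\rho^{-d}\!\int h\le h(x)+C\phi(D).$$

The final bound holds trivially if $h(x)=1$.

Let $\tau$ be the first $k>n$ with $X_k\in K\cup D$. Lemma 3.2 gives $E[\tau-n-1\mid\mathcal F_{n+1}]\le\sup W\le Cn$. By optional stopping,

$$P[X_\tau\in D\mid\mathcal F_{n+1}]\le h(X_{n+1})+Cn\phi(D).$$

Put $E_n=\{X_n\in K,\ X_{n+1}\ne X_n,\ X_\tau\in D\}$. By Lemma 3.1(a),

$$P[E_n]\le\sup_{x\in K}Rh(x)+Cn\phi(D)\le Cn^{-\theta/d}+Cn^{1-\theta}.$$

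This is summable because $\theta>d\ge2$.

Take a visit to $K$ at a time $n_0$ such that no $E_n$ with $n\ge n_0$ occurs. Each point entered afterwards belongs to an excursion that starts in $K$ at some time $n\ge n_0$ and ends at the next visit to $K$. Its variance is at most $n^a$. Hence $\sigma^2(X_k)\le\max\{\sigma^2(X_{n_0}),k^a\}$ for $k\ge n_0$. $\square$

**Lemma 3.7.** *If $S$ is smooth, then (2) holds.*

*Proof.* The first limit follows from (4). For the second, by Lemma 3.6 it suffices to show that $P[X_k\in H_k]\to0$, where

$$H_k=\{x:g_k(x)>\epsilon,\ \delta N_k<\sigma^2(x)\le k^a\}.$$

For $k/2\le i<k$ we have $g_i\ge g_k$ and $N_i\ge cN_k$. By Lemma 3.2, iteration $i$ leaves a point $x\in H_k$ with probability at least $cN_k/\sigma^2(x)$. The probability of staying at one point of $H_k$ from time $\lceil k/2\rceil$ to time $k$ is thus at most $\exp(-ckN_k/k^a)$, which tends to zero.

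Otherwise, $X_k$ was entered as a candidate $Y_j$ with $k/2<j\le k$. Its variance lies in $(t,2t]$ for some $t=2^m\delta N_k\le k^a$ with $m\ge0$. By (4), the total probability of these cases is at most

$$\sum_t\sum_{j\le k}Ct^{-1/b}e^{-c(k-j)N_k/t}\le C\sum_t\frac{t^{1-1/b}}{N_k}\le C\frac{k^{a(1-1/b)}}{N_k}.$$

This tends to zero by (3). $\square$

Lemmas 3.3, 3.5 and 3.7 prove Theorem 2.5(a).

## 4. Proof of the Lower Bound

Assume that $\sum_kN_k/V_k<\infty$, and place the origin at $x^\circ$. In each construction, $A_1,A_2,\dots$ are disjoint sets shrinking to the origin, and $A_0$ is the rest of $S$. Points of $A_j$ have *level* $j$, and $J_k$ is the level of $X_k$.

On $A_j$ the black box usually returns a constant $y_j\le0$. With a small probability $p_j$ it returns a larger output, called a *spike*, which makes the mean equal to $f(x)$. Constants in this section do not depend on the parameters $n$ and $\eta$ below unless a subscript says so.

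### Proof for a smooth body

The origin lies on the boundary of a ball containing $S$, say of radius $\rho_1$, and of a ball of radius $\rho_0$ contained in $S$. The two balls are tangent there. Let $z(x)$ be the coordinate of $x$ along their inner normal. Then

$$\{|x|^2\le2\rho_0z(x)\}\subset S\subset\{|x|^2\le2\rho_1z(x)\}.$$

For $j\ge1$ put $A_j=\{x\in S:4^{-j-1}<z(x)/\rho_0\le4^{-j}\}$. The inclusions show that $|x|\le C2^{-j}$ on $A_j$ and that

$$c2^{-j(d+1)}\le\phi(A_j)\le C2^{-j(d+1)}.\tag{5}$$

**Lemma 4.1.** *$R(x,A_{j+1})\ge c2^{-j}$ for all $j\ge0$ and $x\in A_j$.*

*Proof.* For $j=0$, use $r\ge c$. For $j\ge1$, take $y\in A_{j+1}$ and put $u=(y-x)/|y-x|$. The chord of the outer ball through $x$ and $y$ has length

$$2\sqrt{(\langle x,u\rangle-\rho_1z(u))^2+2\rho_1z(x)-|x|^2}\le C\big(2^{-j}+|z(u)|\big).$$

We have $|z(u)|\le C4^{-j}/|x-y|$, $|x-y|\le C2^{-j}$ and $d\ge2$. It follows that $|x-y|^{d-1}\ell(x,y)\le C2^{-jd}$. Now use (1) and (5). $\square$

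For a small $\eta>0$, set $y_j=-j/(j+1)$ and $p_j=\eta/V_{2^j}$. At $x\in A_j$, the box returns the spike $y_j+(f(x)-y_j)/p_j$ with probability $p_j$, and $y_j$ otherwise. Its mean is $f(x)$ and its variance is at most $CV_{2^j}/\eta$. Condition 2.4 follows from (5). Every estimate at level $j$ is at least $y_j$, with equality if its sample has no spike.

Let $\tau$ be the first iteration $k\ge n$ at which one of the following occurs.

(i) $J_k>3\log_2k$.

(ii) $J_k\le3\log_2k$, there is no spike at $X_k$, and $J_{k+1}<J_k$.

(iii) There is a spike at $X_k$, or at a candidate of level greater than $J_k$.

For large $k$, event (i) requires one of $Y_2,\dots,Y_k$ to have level above $3\log_2k$. By Lemma 3.1(c) and (5), its probability is at most $Ck^{-2}$. Since $y_{j-1}-y_j=1/(j(j+1))$, event (ii) has probability at most $\exp(-ck^\alpha/(\log k)^2)$. Both bounds are summable and independent of $\eta$. Fix $n$ so that their total over $k\ge n$ is below $\delta/2$.

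The level is nondecreasing on $[n,\tau]$. Let $G_i$ count the iterations in this interval with $J_k=i$. At such an iteration, a candidate in $A_{i+1}$ either is accepted or causes (iii). Lemma 4.1 gives

$$P[G_i>m]\le(1-c2^{-i})^m.$$

By Minkowski's inequality, $U_j=G_0+\dots+G_j$ has $L^{\beta+2}$ norm at most $C2^j$. The iterations counted by $G_j$ all occur by time $n+U_j$, and

$$N_{n+U_j}\le CN_{2^j}\big(1+(n+U_j)2^{-j}\big)^{\beta+1}.$$

Given $\mathcal F_k$, event (iii) has probability at most $2N_kp_{J_k}$. Therefore

$$P[\tau<\infty\text{ and (iii) occurs at }\tau]\le2\sum_jp_jE[U_jN_{n+U_j}]\le C_n\eta\sum_j\frac{2^jN_{2^j}}{V_{2^j}}.$$

The last series converges, since $N_k/V_k\ge cN_{2^j}/V_{2^j}$ for $2^{j-1}<k\le2^j$. For small $\eta$ the bound is below $\delta/2$.

Thus $P[\tau=\infty]\ge1-\delta$. Every $G_i$ is almost surely finite, so on this event $J_k\to\infty$ and $X_k\to x^\circ$. $\square$

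### Proof for a cube

Take $S=[0,1]^d$. The level must now grow linearly in $k$. A bounded decreasing sequence $y_j$ has gaps that may be negligible compared with the temperature, while an unbounded one increases the variance. We use a periodic sequence instead, and let the noise carry the algorithm over its rises.

Let $w_j=(3,1,1,\dots,1)$ for odd $j$ and $w_j=(1,3,1,\dots,1)$ for even $j$. Put

$$A_j=2^{-j-2}\big(w_j+[0,0.1]^d\big),\qquad j\ge1.$$

These are disjoint subsets of $(0,1/2)^d$. Only consecutive ones are joined by short chords.

**Lemma 4.2.** *Let $x\in A_j$. Then $R(x,A_{j+1})\ge c$. If $i,j\ge1$ and $|i-j|\ge2$, then $R(x,A_i)\le C2^{-i}$.*

*Proof.* The first claim for $j=0$ follows from $r\ge c$. Let $j\ge1$, $s=2^{-j-2}$ and $y\in A_{j+1}$. One coordinate of $y-x$ is at least $0.4s$, and another is at most $-0.4s$. All coordinates of $x$ are at most $3.1s$. So $x+t(y-x)\notin S$ for $|t|\ge8$, and $\ell(x,y)\le Cs$. By (1), $r(x,y)\ge cs^{-d}$, which proves the first claim.

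If $y\in A_i$ with $|i-j|\ge2$, all coordinates of $y-x$ have the same sign. In one direction the chord then continues until a coordinate equals one, so its length is at least $1/2$. Hence $R(x,A_i)\le2\operatorname{diam}A_i$. $\square$

We will choose an integer $M\ge2$ and then a large integer $n\ge3$. Set $s_j=M(j+n)$ and $p_j=1/V_{s_j}$. Let $y_j=-j$ for $j\le3n$. For $j>3n$, let

$$y_j=\begin{cases}-3n&\text{if }j\equiv0\pmod3,\\ -3n+2&\text{if }j\equiv1\pmod3,\\ -3n+1&\text{if }j\equiv2\pmod3.\end{cases}$$

Call $j$ a *bridge* if $j>3n$ and $j\equiv1\pmod3$. Let $e_j=1$ for a bridge and $e_j=0$ otherwise. At $x\in A_j$ the box returns

$$\begin{cases}y_j+(f(x)-y_j+e_j/2)/p_j&\text{with probability }p_j\quad\text{(a spike)},\\ y_j-2N_{s_j}&\text{with probability }e_j/(4N_{s_j})\quad\text{(a dip)},\\ y_j&\text{otherwise}.\end{cases}$$

Since $N_k/V_k\to0$, this is a distribution for large $n$. Its mean is $f(x)$, and

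$$\sigma^2(x)\le N_{s_j}+(\max f+3n+1)^2V_{s_j}\le C_{n,M}V_{j+1}.\tag{6}$$

As $\phi(\bigcup_{j\ge k}A_j)\le C2^{-k}$, Condition 2.4 holds.

Put $B_k=3\lfloor J_k/3\rfloor$. Call iteration $k\ge n$ *on time* if $k\le s_{B_k}$, and *active* if $k\le s_{B_k}\le2k$. Both properties are determined by $\mathcal F_k$.

**Lemma 4.3.** *There is $c_0\in(0,1)$, independent of $M$ and of sufficiently large $n$, such that $P[J_{k+1}=J_k+1\mid\mathcal F_k]\ge c_0$ at every active iteration.*

*Proof.* With $j=J_k$, activity gives $k\le s_j\le s_{j+1}\le4k$. The candidate has level $j+1$ with probability at least $c$. It is then certainly accepted if

- its sample has no spike;
- its sample has a dip, in case $j+1$ is a bridge;
- the sample at $X_k$ has no dip.

Indeed, $y_{j+1}=y_j-1$ unless $j+1$ is a bridge. For a bridge, $y_{j+1}=y_j+2$, and a dip lowers the estimate by $2N_{s_{j+1}}/N_k\ge2$.

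The second requirement has probability at least $1-\exp(-N_k/(4N_{4k}))$, which is bounded below by some $c_1>0$. The first fails with probability at most $N_k/V_k$, which is below $c_1/2$ for large $n$. The third is independent of these and has probability at least $3/4$. $\square$

Fix $M=\lceil7/c_0^3\rceil$.

**Lemma 4.4.** *There is a summable sequence $\zeta_k$, independent of sufficiently large $n$, such that for $k\ge n$,*

$$P[\text{no spike at }X_k,\ B_{k+1}<B_k]\le\zeta_k.$$

*Proof.* Without a spike, $\tilde f_k(X_k)\le y_{J_k}$. A decrease of $B_k$ requires a candidate of level $i<B_k$. Three cases cover all possibilities.

First, suppose $i\le n$ or $i=J_k-1$. In the latter case $J_k$ is divisible by three. Either way, $i$ is not a bridge and $y_i\ge y_{J_k}+1$. Acceptance has probability at most $e^{-1/T_k}\le\exp(-ck^\alpha)$.

Second, suppose $n<i\le J_k-2$ and $i>2\log_2k$. By Lemma 4.2, all such candidates together have probability at most $Ck^{-2}$.

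Third, suppose $n<i\le2\log_2k$. Then $s_i\le4M\log_2k$, so the outputs at the candidate lie in an interval of length at most $(\log k)^C$. Their mean is nonnegative. By Hoeffding's inequality, the estimate is below $-1$ with probability at most $\exp(-2N_k/(\log k)^{2C})$. Otherwise it is at least $y_{J_k}+1$, because $J_k>n$ implies $y_{J_k}\le-2$. Acceptance then has probability at most $\exp(-ck^\alpha)$.

All these bounds are summable. $\square$

Call iteration $k\ge n$ *good* if it is not active or if $J_{k+1}=J_k+1$. For $k>Mn$, divide the first $3\lfloor k/7\rfloor$ iterations in $[k/2,k)$ into consecutive triples. Given the past, each triple is entirely good with probability at least $c_0^3$. By comparison with a binomial variable, at least $c_0^3k/20$ triples are entirely good, except with probability $e^{-ck}$.

The probability that iteration $k$ is on time and has a spike at $X_k$ is at most $N_k/V_k$. Choose $n$ so large that

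$$\sum_{k\ge n}\big(N_k/V_k+\zeta_k+e^{-ck}\big)<\delta.$$

With probability at least $1-\delta$, both of the following then hold: $B_{k+1}\ge B_k$ at every iteration that is on time, and the bound on good triples holds for every $k>Mn$.

On this event every iteration $k\ge n$ is on time. Suppose instead that $k$ is the first exception, so that $k>s_{B_k}\ge Mn$. The sequence $B_i$ is nondecreasing on $[n,k]$. For $k/2\le i<k$ we therefore have

$$i\le s_{B_i}\le s_{B_k}<k\le2i,$$

so iteration $i$ is active. Each entirely good triple thus increases $B_i$ by three. This gives $B_k\ge3c_0^3k/20\ge k/M$, which contradicts $k>s_{B_k}$.

Hence $B_k\ge k/M-n$ for all $k\ge n$, and $X_k\to x^\circ$. This proves Theorem 2.5(b). $\square$

## 5. Application to Polynomial Sample Sizes

For the sample sizes used in [8], Theorem 2.5 gives exact integrability requirements, including the critical exponents.

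**Corollary 5.1.** *Suppose Conditions 2.1 and 2.3 hold, and let $N_k=\lceil k^\beta\rceil$ with $\beta>0$.*

*(a) Let $S$ be smooth and $q>0$. Value convergence holds for every black box with $\int_S\sigma^{2q}<\infty$ if and only if $\beta\ge(d+1)/q-1$.*

*(b) Let $S$ be a cube and $s>0$. Value convergence holds for every black box with $\int_S\exp(\sigma^{2s})<\infty$ if and only if $\beta\ge1/s-1$.*

*(c) Let $S$ be a cube. For every $\beta$, value convergence fails for some black box with $\int_S\sigma^{2q}<\infty$ for all $q>0$.*

*Proof.* By Markov's inequality, the integrability assumptions imply Condition 2.4 with $V_k=k^{(d+1)/q}$ in (a) and $V_k=k^{1/s}$ in (b). Theorem 2.5(a) gives sufficiency.

If the stated inequality fails, take $V_k=k^b$ with $\beta+1<b<(d+1)/q$ in (a), or $\beta+1<b<1/s$ in (b). Condition 2.4 then implies the required integrability, and Theorem 2.5(b) applies. Part (c) follows from (b) with $s<1/(\beta+1)$. $\square$

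The next result shows that these requirements are a property of Hit-and-Run, whose density is unbounded.

**Corollary 5.2.** *Under Condition 2.1, replace Hit-and-Run by a kernel whose density is bounded above and away from zero. Suppose that $\int_S\sigma^2<\infty$, that $N_k$ is nondecreasing and tends to infinity, and that the $\mathcal F_k$-measurable temperatures $T_k>0$ tend to zero in probability. Then value convergence holds.*

*Proof.* We verify (2). The first limit follows from Markov's inequality. For the second, $\sigma^2(X_1)\le\delta N_k$ for large $k$, so only accepted candidates matter. By Lemma 3.2, a point $x$ with $g_k(x)>\epsilon$ is left at each earlier iteration with probability at least $c_\epsilon/(1+\sigma^2(x))$. Summing over the time of arrival bounds the second probability by

$$C\int_{\{\sigma^2>\delta N_k\}}\sum_{m\ge0}\Big(1-\frac{c_\epsilon}{1+\sigma^2}\Big)^m=\frac{C}{c_\epsilon}\int_{\{\sigma^2>\delta N_k\}}(1+\sigma^2)\to0.$$

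Lemma 3.3 completes the proof. $\square$

Under Conditions 2.1 and 2.3, the exponents that guarantee value convergence for every integrable variance are therefore as follows.

| Candidate generator | Exponents $\beta$ in $N_k=\lceil k^\beta\rceil$ |
|---|---|
| Uniform on $S$ | every $\beta>0$ |
| Hit-and-Run on a smooth body | exactly $\beta\ge d$ |
| Hit-and-Run on a cube | none |

As an example, take the region $[-1,1]^9$ and any schedule in Table 1 of [8], all of which have $\beta<2$. Let $f(x)=|x|^2$ and $V_k=k^3$. By Theorem 2.5(b) and (6), for any vertex $x^\circ$ there is an unbiased black box with

$$\sigma^2(x)\le C\big(1+\big|\log|x-x^\circ|\big|\big)^3$$

for which the iterates converge to $x^\circ$, a global maximizer, with probability at least $0.99$. This does not contradict [8], whose experiments use constant variances and whose error condition fails along these trajectories. It shows that the rule $\beta>2\alpha$ does not extend even to polylogarithmic variances.

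## References

1. Bahadur, R. R., and Savage, L. J., The nonexistence of certain statistical procedures in nonparametric problems, *Annals of Mathematical Statistics*, 27 (1956) 1115–1122.
2. Bélisle, C. J. P., Convergence theorems for a class of simulated annealing algorithms on $R^d$, *Journal of Applied Probability*, 29 (1992) 885–895.
3. Bingham, N. H., Goldie, C. M., and Teugels, J. L., *Regular Variation*, Cambridge University Press (1987).
4. Bouttier, C., and Gavra, I., Convergence rate of a simulated annealing algorithm with noisy observations, *Journal of Machine Learning Research*, 20 (2019) 1–45.
5. Büttiker, M., Transport as a consequence of state-dependent diffusion, *Zeitschrift für Physik B*, 68 (1987) 161–167.
6. Devroye, L. P., On the convergence of statistical search, *IEEE Transactions on Systems, Man, and Cybernetics*, 6 (1976) 46–56.
7. Gelfand, S. B., and Mitter, S. K., Simulated annealing with noisy or imprecise energy measurements, *Journal of Optimization Theory and Applications*, 62 (1989) 49–62.
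8. Ghate, A., and Smith, R. L., Adaptive search with stochastic acceptance probabilities for global optimization, *Operations Research Letters*, 36 (2008) 285–290.
9. Gutjahr, W. J., and Pflug, G. Ch., Simulated annealing for noisy cost functions, *Journal of Global Optimization*, 8 (1996) 1–13.
10. Khas'minskii, R. Z., On positive solutions of the equation $\mathfrak Au+Vu=0$, *Theory of Probability and Its Applications*, 4 (1959) 309–318.
11. Kiatsupaibul, S., Smith, R. L., and Zabinsky, Z. B., Single observation adaptive search for continuous simulation optimization, *Operations Research*, 66 (2018) 1713–1727.
12. Medina-Aguayo, F. J., Lee, A., and Roberts, G. O., Stability of noisy Metropolis–Hastings, *Statistics and Computing*, 26 (2016) 1187–1211; arXiv:1503.07066.
13. Smith, R. L., Efficient Monte Carlo procedures for generating points uniformly distributed over bounded regions, *Operations Research*, 32 (1984) 1296–1308.
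14. Williams, D., *Probability with Martingales*, Cambridge University Press (1991).
15. Zhou, Z., and Spall, J. C., Blind random search with noisy measurements: almost sure convergence and convergence rates, arXiv:2610.33302 (2026).
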